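\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\bA}{\mathbf A}
\newcommand{\bX}{\mathbf X}
\newcommand{\hS}{\hat\Sigma}
\newcommand{\nb}{n_{\mathrm b}}
\newcommand{\nr}{n_{\mathrm r}}

\title{Sample-Size Thresholds for Kronecker Covariance Estimation Without Separability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
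\maketitle

\begin{abstract}
Kronecker-structured covariance models can be fitted from very few replicates, and they are often used as approximations to covariances that are not separable. We ask how many Gaussian replicates are needed if the fit must be stable uniformly over the true covariance. For $p_1\times p_2$ data we determine the answer up to universal constants, for every shape. It is governed by a number $\nu$ that measures how well $p_1/p_2$ is approximated by other fractions with small denominators. The maximized likelihood is uniformly stable from order $\nu$ replicates on, and not before. The best Kronecker approximation can be estimated with uniformly bounded excess Kullback--Leibler loss from order $\nu+\gcd(p_1,p_2)$ replicates on. Maximum likelihood achieves this, and no estimator needs fewer. The first threshold has order $q^{1/2}$ for $q\times q$ data, order $q$ for $(q-1)\times q$ data, and order $q^{2/3}$ for typical shapes. For sparse inverse Cholesky factors with conditioning sets of sizes $m_k$, we show that $1+\sum_k m_k$ replicates always suffice, and that this order is necessary for cubical tensors with three or more modes. As an algebraic consequence, every complex matrix space of noncommutative rank $r$ has a subspace of dimension at most $10\sqrt r$ with the same noncommutative rank, and the order $\sqrt r$ is optimal.
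\end{abstract}

\section{Introduction}

\subsection{Kronecker Approximations for Multi-Way Data}

Climate records, brain images and many other data sets consist of a few replicates of a large array. Their covariance is commonly modeled as a Kronecker product with one factor per mode. The appeal is that each mode supplies pseudo-replicates for the others, so that the model can be fitted when the number $n$ of true replicates is tiny.

Exact separability is rarely believable. The fitted model then estimates the Kullback--Leibler (KL) projection of the true covariance $\Sigma$ onto the Kronecker products \citep{hoff}. \citet{zk} build their Kronecker-structured sparse inverse Cholesky (KSIC) method on this view. They allow an arbitrary $\Sigma$, add sparsity to each factor, and argue that the resulting estimator tolerates data scarcity. This raises a basic question. \emph{How many replicates does it take to estimate the projection when nothing is assumed about $\Sigma$?}

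\subsection{Limitations of Existing Sample-Size Theory}

One line of work studies \emph{existence for generic data}. It starts with \citet{dutilleul}. For matrices, $n>p_1/p_2+p_2/p_1$ replicates make the Kronecker maximum likelihood estimator (MLE) exist almost surely \citep{st}. After further progress by \citet{dkh} and \citet{akrs}, exact thresholds were found for matrices by \citet{dm} and for tensors by \citet{dmw}. Theorem~2 of \citet{zk} gives a sufficient condition for KSIC. All of these results assume data with a density on the whole space. Under separability, equivariance makes the behavior of the MLE the same for every $\Sigma$. Without separability, almost sure existence for each $\Sigma$ gives no control that is uniform in $\Sigma$.

A second line studies \emph{accuracy}. \citet{forw} and \citet{hc} prove error bounds that are free of the condition number, but they require a separable truth. For non-separable targets, \citet{sh} prove convergence when the whitened covariance has a spiked form, while \citet{mmr} assume convergence rates and check them numerically. Theorem~3 of \citet{zk} bounds one block update with the other factors fixed, under a condition on the smallest eigenvalue of $\Sigma$.

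\subsection{Uniform Thresholds}

We define two thresholds that hold uniformly in $\Sigma$, one for the maximized likelihood and one for the estimation error. There are three contributions.

\begin{enumerate}
\item \emph{The likelihood threshold for matrices.} Theorem~\ref{thm:b} determines its order for all $(p_1,p_2)$. It is at least the square root of the larger dimension, rounded down, and it depends on the arithmetic of $p_1/p_2$.
\item \emph{The minimax threshold for matrices.} Theorem~\ref{thm:r} determines the order of the sample size at which the projection becomes uniformly estimable. The MLE attains it.
\item \emph{Sparsity and higher order.} Theorem~\ref{thm:s} bounds both thresholds for KSIC in terms of the conditioning-set sizes alone. For cubical tensors of order at least three, the bound has the right order for every sparsity pattern.
\end{enumerate}

The main step degenerates a worst-case example to one with a large symmetry group, using Borel's fixed point theorem. That device is familiar from work on border rank \citep{bb}, and the gradings it produces are those of torus localization for quiver moduli \citep{weist}. The new part is a combinatorial argument that forces the symmetric example into a sunflower shape, from which a good rational approximation to $p_1/p_2$ can be read off.

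Section~\ref{sec:prelim} reviews the projections and the invariant theory that we use. Section~\ref{sec:main} states the results, and Section~\ref{sec:concl} discusses their limits. All proofs are in Appendix~\ref{app}.

\section{Preliminaries and Background}\label{sec:prelim}

\subsection{Kronecker and KSIC Projections}

We observe independent arrays $X_1,\dots,X_n\in\R^{p_1\times\cdots\times p_K}$ with $\vect X_r\sim\cN(0,\Sigma)$. Put $p=\prod_kp_k$ and $\hS=n^{-1}\sum_r\vect X_r(\vect X_r)^\top$. For matrices, $\vect$ stacks rows, so that $\vect(h_1Xh_2^\top)=(h_1\otimes h_2)\vect X$.

A sparsity pattern assigns to each index $i$ of mode $k$ a conditioning set $s_i^k\subseteq\{i+1,\dots,p_k\}$. Let $m_k=\max_i|s_i^k|$. The KSIC cone $\cK$ consists of the precision matrices $\bigotimes_kL_kL_k^\top$, where $L_k$ has a positive diagonal and its $i$th column is supported on $\{i\}\cup s_i^k$. With \emph{full conditioning sets}, $\cK$ contains all Kronecker products of positive definite factors. For $\Sigma\succeq0$, define
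\[
J_\Sigma(\Omega)=\tr(\Sigma\Omega)-\log\det\Omega,\qquad
F(\Sigma)=\inf_{\Omega\in\cK}J_\Sigma(\Omega),\qquad
\cE_\Sigma(\Omega)=J_\Sigma(\Omega)-F(\Sigma).
\]
If $\Sigma\succ0$, then $J_\Sigma$ has compact sublevel sets in $\cK$. A minimizer $\Omega^*$ is a KL projection of $\Sigma$, and $\cE_\Sigma$ is twice the excess KL loss over it. A minimizer of $J_{\hS}$ is a KSIC estimator, and with full conditioning sets it is a Kronecker MLE.

If an invertible matrix $\Psi$ satisfies $\Psi^\top\cK\Psi=\cK$, then
\begin{equation}\label{eq:equiv}
F(\Psi\Sigma\Psi^\top)=F(\Sigma)+2\log|\det\Psi|.
\end{equation}
We call $\Sigma$ \emph{balanced} if its partial trace onto mode $k$ equals $(p/p_k)I$ for every $k$. For matrices this means $\E XX^\top=p_2I$ and $\E X^\top X=p_1I$. With full conditioning sets, the first-order conditions show that $\Omega^{*1/2}\Sigma\Omega^{*1/2}$ is balanced. This matrix is the core of \citet{hoff}.

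\subsection{Semistable Tuples of Matrices}

Let $K=2$ and $\mu=p_1/p_2$. Consider a tuple $\bA=(A_1,\dots,A_d)$ of linear maps $U\to V$ between complex spaces with $\dim U=\mu\dim V$. A \emph{subrepresentation} is a pair of subspaces $(U',V')$ with $A_jU'\subseteq V'$ for all $j$. Put
\[
\phi(U',V')=\mu\dim V'-\dim U'.
\]
The tuple is \emph{semistable} if $\phi\ge0$ on all subrepresentations. It is \emph{stable} if $\phi>0$ on all proper nonzero ones, and \emph{polystable} if it is a direct sum of stable tuples. These properties depend only on the span of the $A_j$.

We identify a $p_1\times p_2$ matrix $X$ with the map $X^\top:\C^{p_1}\to\C^{p_2}$. The group $G=\mathrm{SL}_{p_1}(\C)\times\mathrm{SL}_{p_2}(\C)$ acts by $X\mapsto h_1Xh_2^\top$. We use the following facts.

\begin{enumerate}
\item[(F1)] With full conditioning sets, real matrices $X_1,\dots,X_d$ form a semistable tuple if and only if $F(\sum_j\vect X_j(\vect X_j)^\top)>-\infty$ \citep{akrs,dm}.
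\item[(F2)] A tuple is semistable if and only if some homogeneous $G$-invariant polynomial of positive degree is nonzero on it. A nonzero tuple has a closed $G$-orbit if and only if it is polystable. The projective variety $\mathcal M$ of the graded ring of invariants has as its points the isomorphism classes of polystable tuples. Stable summands are unique up to isomorphism and satisfy Schur's lemma \citep{king}.
\item[(F3)] A connected solvable linear algebraic group acting on a nonempty complex projective variety has a fixed point \citep[Theorem~10.4]{borel}.
\end{enumerate}

\section{Uniform Sample-Size Thresholds}\label{sec:main}

\subsection{Two Thresholds}

Fix the dimensions and the sparsity pattern. Random variables $Z_\Sigma\in[0,\infty]$ are \emph{uniformly tight} if
\[
\lim_{t\to\infty}\ \sup_{\Sigma\succ0}\ \Prob_\Sigma(Z_\Sigma>t)=0 .
\]
The \emph{risk threshold} $\nr$ is the least $n\geq 1$ for which some estimator $\hat\Omega\in\cK$, possibly randomized, has uniformly tight loss $\cE_\Sigma(\hat\Omega)$. Below $\nr$, no error bound that is free of $\Sigma$ can hold at all confidence levels.

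The \emph{boundedness threshold} $\nb$ is the least $n$ such that $F(\hS)>-\infty$ almost surely for every $\Sigma\succeq0$ with $F(\Sigma)>-\infty$. This is the classical threshold with singular covariances admitted. It also has a meaning for nonsingular ones.

\begin{proposition}\label{prop:lr}
Let $K=2$, with full conditioning sets. The likelihood-ratio statistic $J_{\hS}(\Omega^*)-F(\hS)$ is uniformly tight if and only if $n\ge\nb$.
\end{proposition}

\subsection{Boundedness of the Likelihood}

For positive integers $a$ and $b$, let $\nu(a,b)$ be the largest integer $d$ for which there are integers $u\ge0$ and $v\ge1$ with
\begin{equation}\label{eq:nu}
v\le\frac bd\qquad\text{and}\qquad 0<\frac ab-\frac uv\le\frac1d .
\end{equation}
For matrix data, put
\[
\nu=\max\{\nu(p_1,p_2),\nu(p_2,p_1)\},\qquad q=\max\{p_1,p_2\},\qquad g=\gcd(p_1,p_2).
\]

\begin{theorem}[Boundedness Threshold]\label{thm:b}
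Let $K=2$, with full conditioning sets. For all $p_1$ and $p_2$,
\[
\nu\ \le\ \nb\ \le\ 2\nu+8\sqrt q .
\]
\end{theorem}

The next proposition shows that the two sides differ by at most a universal factor. It also describes how $\nu$ varies with the shape.

\begin{proposition}\label{prop:nu}
Always $\lfloor\sqrt q\rfloor\le\nu\le q$. If $p_1=p_2$, then $\nu=\lfloor\sqrt q\rfloor$. If $|p_1-p_2|=1$, then $\nu\ge q-1$. If $p_2=q$ and $p_1$ is uniform on $\{1,\dots,q\}$, then for integers $2\le d\le q$ and a universal constant $C$,
\[
\Prob(\nu\ge d)\le Cq^2/d^3,\qquad \Prob(\nu<d)\le Cd^3/q^2,\qquad \Prob(g\ge d)\le q/d^2 .
\]
\end{proposition}

Deleting one row of a square array therefore raises the threshold from order $\sqrt q$ to order $q$. For a typical shape the order is $q^{2/3}$. The gap from the generic theory is visible at practical sizes. For the $392\times246$ fMRI arrays of \citet{zk}, three generic replicates suffice for existence, whereas the fraction $5/8$ gives $\nu=49$.

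The square case has a purely algebraic form. The \emph{noncommutative rank} of the span of $A_1,\dots,A_d$ is the rank of $\sum_jx_jA_j$ over the free skew field. For square matrices it is full exactly when the tuple is semistable \citep{fr}.

\begin{corollary}\label{cor:nc}
If a space of complex matrices has noncommutative rank $r$, then $\lfloor10\sqrt r\rfloor$ generic elements span a subspace of noncommutative rank $r$. For every $r$, some space requires at least $\lfloor\sqrt r\rfloor$ elements.
\end{corollary}

For comparison, a single generic element has rank at least $r/2$ \citep{fr}. Whether a tuple can be tested for semistability through one linear combination is studied for general groups by \citet{lmp}. A square root also appears in a lower bound of \citet{dm17}, which concerns a different quantity, the degrees of the invariants.

\subsection{Estimation of the Projection}

\begin{theorem}[Risk Threshold]\label{thm:r}
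Let $K=2$, with full conditioning sets. For all $p_1$ and $p_2$,
\[
\max\{\nu,\ g/8\}\ \le\ \nr\ \le\ \nb+4g-2,
\]
so $\nr\asymp\nu+g$. Moreover, let $n\ge\nb+4g-2$. Then the Kronecker MLE exists almost surely for every $\Sigma\succ0$, and
\begin{equation}\label{eq:sup}
\sup\{\cE_\Sigma(\Omega):\ \Omega\in\cK,\ J_{\hS}(\Omega)\le J_{\hS}(\Omega^*)\}
\end{equation}
is uniformly tight.
\end{theorem}

The lower bound applies to all estimators, so it cannot be avoided by a nugget or a penalty. The upper bound covers every fit whose likelihood is at least that of $\Omega^*$. This includes the fitted precision of the nested parametric estimator of \citet{zk}, with full conditioning sets, whenever the parametric family contains $\Sigma$.

For square data the two thresholds separate. Order $\sqrt q$ replicates control the value of the best fit, but order $q$ are needed to find it. Table~\ref{tab} collects the main cases.

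\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\hline
Shape & Generic existence & $\nb$ & $\nr$\\
\hline
$q\times q$ & $1$ & $q^{1/2}$ & $q$\\
$(q-1)\times q$ & $1$ & $q$ & $q$\\
$p_1\times q$, typical $p_1\le q$ & $1$ & $q^{2/3}$ & $q^{2/3}$\\
$q\times q\times q$ & $1$ & $q$ & $q$\\
\hline
\end{tabular}
\caption{Orders of the thresholds with full conditioning sets. The third row holds in probability, and the last row uses Theorem~\ref{thm:s}.}
\label{tab}
\end{table}

\subsection{Sparse Factors and Higher-Order Tensors}

\begin{theorem}[Thresholds for KSIC]\label{thm:s}
\leavevmode
\begin{enumerate}
\item[(a)] For every order $K$ and every sparsity pattern, $\nb$ and $\nr$ are at most $1+\sum_km_k$. From that sample size on, the KSIC estimator exists almost surely for $\Sigma\succ0$ and has uniformly tight loss.
\item[(b)] If $K\ge3$ and $p_1=\dots=p_K$, then for every sparsity pattern, $\nb$ and $\nr$ are at least $1+\max_km_k$.
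\item[(c)] If $K=2$ and $1\le d\le\nu$, there is a pattern with $m_1,m_2\le d-1$ for which $\nb$ and $\nr$ are at least $d$.
\end{enumerate}
\end{theorem}

Part (a) gives a precise sense in which sparsity protects against data scarcity. Each variable is regressed on as many as $\prod_k(m_k+1)-1$ others, yet only the sum of the $m_k$ enters, and the dimensions do not enter at all. Part (b) shows that, with three or more modes, the other modes may supply no pseudo-replicates. Each factor can require as many samples as it would for vector data.

\section{Conclusions}\label{sec:concl}

Without separability, the sample size needed for a stable Kronecker fit grows polynomially with the mode dimensions. For matrices its order is set by rational approximation of the aspect ratio. Sparse inverse Cholesky factors cap it at one more than the total conditioning-set size.

The results have limits. They concern the worst case, and the hard covariances are nearly singular, so they do not contradict good small-sample performance on benign data. The thresholds are determined up to constant factors. The tightness bounds come from compactness and depend on $n$ and the dimensions in a way that we have not made explicit. We also have not found the thresholds for each individual sparse matrix pattern, or for tensors with very unequal dimensions.

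\appendix
\section{Proofs of Main Results}\label{app}

\subsection{Proofs of Theorem \ref{thm:b} and Corollary \ref{cor:nc}}

Call a semistable $d$-tuple \emph{minimal} if no $(d-1)$-tuple from its span is semistable. The entries of a minimal tuple are linearly independent.

\begin{lemma}\label{lem:min}
Every minimal $d$-tuple of complex $p_1\times p_2$ matrices has $d\le2\nu+8\sqrt q$.
\end{lemma}

\begin{proof}
\textbf{Part 1: Reduction to a symmetric example.}
For a $d\times d$ matrix $b$, let $b\bA$ be the tuple with entries $\sum_kb_{jk}A_k$. By (F2), a semistable $\bA$ is minimal exactly when $f(b\bA)=0$ for every singular $b$ and every homogeneous invariant $f$ of positive degree. Each map $\bA\mapsto f(b\bA)$ is itself a homogeneous invariant. The minimal tuples therefore define a nonempty closed subset of $\mathcal M$ that is preserved by $\mathrm{GL}_d$. Let $B$ be the group of invertible upper triangular matrices. By (F3), there is a minimal polystable $\bA$ with $b\bA\cong\bA$ for all $b\in B$.

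One stable summand of $\bA$ is minimal. Otherwise, for each summand, a nonempty Zariski open set of $(d-1)\times d$ coefficient matrices would give a semistable tuple. A matrix in all of these sets would contradict the minimality of $\bA$. The group $B$ permutes the finitely many isomorphism classes of summands. It is generated by divisible subgroups, so it fixes each class. We may thus assume that $\bA:U\to V$ is stable and minimal, that $\dim U\le p_1$ and $\dim V\le p_2$, and that $b\bA\cong\bA$ for all $b\in B$.

Regard $A_j$ as an endomorphism of $U\oplus V$ that vanishes on $V$. Let $H$ be the group of $\gamma\in\mathrm{GL}(U)\times\mathrm{GL}(V)$ with $\gamma A_j\gamma^{-1}\in\operatorname{span}(A_j,\dots,A_d)$ for all $j$. Then $H$ maps onto the triangular group of this flag. Hence its Lie algebra maps onto the triangular Lie algebra, and some torus in $H$ maps onto the diagonal torus \citep[11.14]{borel}.

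The torus gives commuting diagonalizable maps $D_1,\dots,D_d$ that preserve $U$ and $V$ and satisfy $[D_i,A_j]=\delta_{ij}A_j$. Their joint eigenspaces, indexed by weights $x\in\C^d$, satisfy
\[
U=\bigoplus_xU_x,\qquad V=\bigoplus_xV_x,\qquad A_jU_x\subseteq V_{x+e_j}.
\]
The Lie algebra gives, for $i<j$, maps $T_{ij}$ that preserve $U$ and $V$ and satisfy
\begin{equation}\label{eq:T}
T_{ij}A_k-A_kT_{ij}=\delta_{ik}A_j\qquad(k=1,\dots,d).
\end{equation}
Replacing $T_{ij}$ by its homogeneous component that shifts weights by $e_j-e_i$ preserves \eqref{eq:T}. We make this replacement.

\medskip\noindent\textbf{Part 2: The weight graph has few hubs.}
Form a bipartite graph whose vertices are the nonzero spaces $U_x$ and $V_y$. Join $U_x$ to $V_{x+e_j}$ by an edge of \emph{direction} $j$ if $A_j$ is nonzero on $U_x$. The graph has at most $2q$ vertices. It is connected, because a stable tuple is indecomposable. Two vertices have at most one common neighbor, because a nonzero vector $e_i-e_j$ determines $i$ and $j$.

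Let $\kappa=\lceil2\sqrt q\rceil$, and call a vertex of degree at least $\kappa$ a \emph{hub}. Any $\kappa$ hubs would together have at least $\kappa+(\kappa-1)+\dots+1>2q$ neighbors. So there are at most $\kappa-1$ hubs.

Take an edge of direction $j$ from $U_x$ to $V_y$, and let $i<j$. By \eqref{eq:T}, either $T_{ij}A_i$ or $A_iT_{ij}$ is a nonzero map $U_x\to V_y$. Hence $U_x$ or $V_y$ has an edge of direction $i$. The two degrees therefore sum to at least $j+1$. Call directions $j\ge2\kappa-2$ and their edges \emph{late}, and the others \emph{early}. We have shown that every late edge has a hub as an endpoint. If no direction is late, the lemma holds. Otherwise a hub exists, since every $A_j$ is nonzero.

\medskip\noindent\textbf{Part 3: A sunflower.}
We claim that the early edges and at most $2\kappa-4$ late edges connect all hubs. Let $\mathcal C$ be the component of a fixed hub under the early edges and the late edges chosen so far. If some hub lies outside $\mathcal C$, take a path from $\mathcal C$ to such a hub with as few late edges as possible. It has at most two. Indeed, if it had three or more, the second would have a hub endpoint. Whether that hub lay inside or outside $\mathcal C$, a part of the path would be a better choice. Choose the late edges of this path and repeat. There are at most $\kappa-2$ rounds, which proves the claim.

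Let $\cD$ be the set of late directions used by no chosen edge. Then
\begin{equation}\label{eq:ell}
\ell:=|\cD|\ge d-4\kappa+7 .
\end{equation}
We will show that $\ell\le2\nu+1$, and we may assume that $\ell\ge2$.

Call the restriction of a weight to the coordinates in $\cD$ its $\cD$-weight. All hubs have the same $\cD$-weight, which we translate to $0$. Edges with direction outside $\cD$ preserve the $\cD$-weight. An edge of direction $j\in\cD$ touches a hub, so it joins $\cD$-weight $0$ to $e_j$ or $-e_j$. By connectivity, \emph{the only $\cD$-weights are $0$ and $\pm e_j$ for $j\in\cD$}.

Write $R_0=(U^0,V^0)$ and $R_j^\pm$ for the pairs of subspaces with these $\cD$-weights. Each $R_j^+$ is a subrepresentation, and the maps $A_k$ with $k\in\cD$ vanish on it.

\medskip\noindent\textbf{Part 4: A rational approximation.}
Let $j=\max\cD$. Since $A_j\ne0$, it is nonzero on $U^0$ or has a nonzero component into $V^0$. Transposing all maps and negating the $D_i$ and $T_{ik}$ exchanges these cases. It preserves stability and \eqref{eq:T}, and it exchanges $p_1$ and $p_2$. As $\nu$ is symmetric, we may assume that
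\[
s:=\operatorname{rank}(A_j|_{U^0})\ge1 .
\]

For $i\in\cD$ with $i<j$, let $T_i:R_i^+\to R_j^+$ be the restriction of $T_{ij}$. Let $T_j$ be the identity on $R_j^+$. By \eqref{eq:T}, each $T_i$ commutes with every $A_k$, because $A_j$ vanishes on $R_i^+$. The map $T_{ij}$ vanishes on $R_0$, because $e_j-e_i$ is not a $\cD$-weight. Thus \eqref{eq:T} also gives
\begin{equation}\label{eq:factor}
T_iA_i=A_j\quad\text{on }U^0,\qquad i\in\cD .
\end{equation}
Let $(u_i,v_i)$ be the dimensions of the image of $T_i$. By \eqref{eq:factor}, $v_i\ge s$. The image is thus a proper nonzero subrepresentation, and stability gives $\phi_i:=\mu v_i-u_i>0$. The sum of the $R_i^+$ is direct, so $\sum_iv_i\le p_2$.

Now consider the pair
\[
\big(\ker(A_j|_{U^0}),\,V^0\big)\ \oplus\ \bigoplus_{i\in\cD}\ker T_i\ \oplus\ \bigoplus_{i\in\cD}R_i^- .
\]
It is a subrepresentation. Indeed, $A_i$ maps $\ker(A_j|_{U^0})$ into $\ker T_i$ when $i\in\cD$, by \eqref{eq:factor}, and into $V^0$ otherwise. Each $\ker T_i$ is a subrepresentation, and $R_i^-$ is mapped into the sum of itself and $V^0$. The two codimensions of the pair are $s+\sum_iu_i$ and $\sum_iv_i$. Its value of $\phi$ is therefore $s-\sum_i\phi_i$, and this is nonnegative. Since $v_i\ge s$,
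\[
\sum_{i\in\cD}\Big(\frac{\phi_i}{v_i}+\frac{v_i}{p_2}\Big)\le2 .
\]
Some $i$ therefore has $0<\mu-u_i/v_i\le2/\ell$ and $v_i\le2p_2/\ell$. By \eqref{eq:nu}, $\nu\ge\lfloor\ell/2\rfloor$. With \eqref{eq:ell}, we get $d\le2\nu+4\kappa-6\le2\nu+8\sqrt q$.
\end{proof}

\begin{lemma}\label{lem:bal}
Let $\Sigma=\sum_ia_ia_i^\top$ be balanced. For every $K$ and every pattern, $F(\Sigma)=p$. More generally, for $\lambda_i>0$,
\[
F\Big(\sum_i\lambda_ia_ia_i^\top\Big)\ge p+\sum_i\|a_i\|^2\log\lambda_i .
\]
\end{lemma}

\begin{proof}
For $\Omega\in\cK$, the matrix $\log\Omega$ is a sum of terms that each act on one mode. Balance gives $\tr(\Sigma\log\Omega)=\log\det\Omega$ and $\tr\Sigma=p$. Evaluate the inequality $\lambda_i\Omega\succeq(1+\log\lambda_i)I+\log\Omega$ at $a_i$ and sum over $i$. This proves the bound. Finally, $J_\Sigma(I)=p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:b}]
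\textbf{Part 1: Upper bound.}
Let $F(\Sigma)>-\infty$, and let $\mathcal A$ be the range of $\Sigma$, viewed as a space of matrices. By (F1), a basis of $\mathcal A$ is semistable. Take a semistable tuple of least length $d$ in the complexification of $\mathcal A$. It is minimal, so Lemma~\ref{lem:min} bounds $d$. By (F2), some invariant is not identically zero on $d$-tuples from the complexification. It is then not identically zero on $\mathcal A^d$, so it is almost surely nonzero at $d$ samples. By (F1), $F(\hS)>-\infty$ almost surely for all $n\ge d$.

\medskip\noindent\textbf{Part 2: Lower bound.}
By symmetry it suffices to show that $\nb\ge d$ whenever $(d,u,v)$ satisfies \eqref{eq:nu} with $(a,b)=(p_1,p_2)$. If $d\mu<1$, we take $(u,v)=(0,1)$, which also satisfies \eqref{eq:nu}. Put
\[
e=\mu v-u\in(0,v/d],\quad s=p_2-dv\ge0,\quad r=p_1-du=\mu s+de,\quad t=\min\{r,v\}.
\]
Then $de/t\le1$. Also $e/t\le\mu$: this follows from $de/t\le1$ if $d\mu\ge1$, and otherwise $t=1$ and $e=\mu$. The numbers
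\[
b_i=1-\frac{de}t\mathbf 1\{i\le t\}\quad(i\le r),\qquad c_j=\mu-\frac et\mathbf 1\{j\le t\}\quad(j\le v)
\]
are therefore nonnegative, with $\sum_ib_i=\mu s$ and $\sum_jc_j=u$.

Let $W\in\R^{r\times v}$ have $\sqrt{e/t}$ in its first $t$ diagonal positions and zeros elsewhere. Let $N\in\R^{u\times v}$ and $N'\in\R^{r\times s}$ have independent entries $N_{ij}\sim\cN(0,c_j/u)$ and $N'_{ij}\sim\cN(0,b_i/s)$. Either matrix may be empty. For an independent $z\sim\cN_d(0,S)$, let $\Sigma_S$ be the covariance of
\begin{equation}\label{eq:ex1}
X=\sqrt{p_2}\begin{pmatrix}I_d\otimes N&0\\ z^\top\otimes W&N'\end{pmatrix}.
\end{equation}
When $S=I$, the matrices $\E XX^\top/p_2$ and $\E X^\top X/p_2$ are block diagonal. Their blocks are
\[
\E NN^\top=I,\quad dWW^\top+\E N'N'^\top=I,\quad \E N^\top N+W^\top W=\mu I,\quad \E N'^\top N'=\mu I .
\]
So $\Sigma_I$ is balanced. For $h\in\mathrm{GL}_d(\R)$, consider the Kronecker map
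\begin{equation}\label{eq:psi}
\Psi_h:\ X\mapsto\diag(h^{-\top}\otimes I_u,\,I)\;X\;\diag(h^\top\otimes I_v,\,I).
\end{equation}
It replaces $z$ by $hz$ and fixes $N$ and $N'$. Its determinant is $(\det h)^{p_1v-p_2u}=(\det h)^{p_2e}$. By \eqref{eq:equiv} and Lemma~\ref{lem:bal},
\begin{equation}\label{eq:FS}
F(\Sigma_S)=p+p_2e\log\det S\qquad(S\succ0).
\end{equation}
If $n<d$, some $h$ with $\det h=2$ fixes all the sampled vectors $z$. Then $\Psi_h$ fixes the data, and \eqref{eq:equiv} gives $F(\hS)=F(\hS)+2p_2e\log2$. Hence $F(\hS)=-\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:nc}]
A matrix of rank $r$ over a skew field has an invertible $r\times r$ submatrix. Restrict the space to those rows and columns. By Lemma~\ref{lem:min} and Proposition~\ref{prop:nu}, the restricted space contains a semistable tuple of length at most $10\sqrt r$. Semistability is Zariski open, which gives the first claim. The second follows from \eqref{eq:ex1} with $p_1=p_2=r$.
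\end{proof}

\subsection{Proofs of Theorems \ref{thm:r} and \ref{thm:s}}

The upper bounds use three lemmas. The first is a quantitative analogue of the generic reductions of \citet{nrees}.

\begin{lemma}\label{lem:cone}
Let $\mathcal V\subseteq\R^N$ be a semialgebraic cone of dimension at most $n$, and let $\alpha>0$. There is $c>0$ such that, for every $N\times N$ matrix $\Sigma\succeq0$, the sample covariance of $n$ draws from $\cN(0,\Sigma)$ satisfies
\[
\Prob\big(y^\top\hS y\ge c\,y^\top\Sigma y\ \text{ for all }y\in\mathcal V\big)\ge1-\alpha .
\]
\end{lemma}

\begin{proof}
Let $\mathcal T$ be the set of unit vectors in $\Sigma^{1/2}\mathcal V$, and let $Z$ be an $n\times N$ standard Gaussian matrix. We must bound $\inf_{y\in\mathcal T}\|Zy\|$ from below. The set $\mathcal T$ is semialgebraic, has dimension at most $n-1$, and has complexity bounded independently of $\Sigma$. For $\delta\le1$ it therefore has a $\delta$-net of size at most $C\delta^{1-n}$, with $C$ independent of $\Sigma$ \citep[Corollary~5.7]{yc}.

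Choose $R$ with $\Prob(\|Z\|>R)\le\alpha/2$. If $\|Z\|\le R$ and the infimum is below $\delta$, then some net point has $\|Zy\|\le(1+R)\delta$. This has probability at most $C'\delta^{1-n}(1+R)^n\delta^n$, which is below $\alpha/2$ for small $\delta$.
\end{proof}

In the next two lemmas, $K=2$ and the conditioning sets are full. For $h=(h_1,h_2)\in G$, write $\|h\bX\|^2=\sum_r\|h_1X_rh_2^\top\|_F^2$.

\begin{lemma}\label{lem:compact}
For each $\alpha>0$ there is a compact set $\mathcal C$ of semistable $\nb$-tuples such that $\Prob_\Sigma\{(X_1,\dots,X_{\nb})\in\mathcal C\}\ge1-\alpha$ for all balanced $\Sigma\succeq0$. There is also $c_0>0$ with $\|h\bX\|^2\ge c_0$ for all $\bX\in\mathcal C$ and $h\in G$.
\end{lemma}

\begin{proof}
Exhaust the open set of real semistable tuples by increasing, relatively compact open sets $\mathcal O_j$. The probability of $\mathcal O_j$ is lower semicontinuous in $\Sigma$. For balanced $\Sigma$ it tends to one, by Lemma~\ref{lem:bal} and the definition of $\nb$. The balanced matrices form a compact set, so one $j$ works for all of them. Let $\mathcal C$ be the closure of that $\mathcal O_j$.

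By (F2) and compactness, finitely many homogeneous invariants $f$ of positive degree have no common zero on $\mathcal C$. The second claim follows from $|f(\bX)|=|f(h\bX)|\le C\|h\bX\|^{\deg f}$.
\end{proof}

\begin{lemma}[Splitting]\label{lem:split}
Let $\mathcal C$ be a compact set of semistable tuples, and let $t>0$. There is $C$ such that every $\bX\in\mathcal C$ admits decompositions $I_{p_1}=\sum_{a=1}^{p_1}P_a$ and $I_{p_2}=\sum_{b=1}^{p_2}Q_b$ into complex matrices of rank at most $g$ with
\[
\|h_1P_ah_1^{-1}\|\le C,\qquad\|h_2Q_bh_2^{-1}\|\le C\qquad\text{whenever }h\in G\text{ and }\|h\bX\|\le t .
\]
\end{lemma}

\begin{proof}
By compactness and symmetry, it suffices to construct the $P_a$ near one semistable tuple $\bar\bX$. The closure of its orbit contains a nonzero closed orbit $G\bX^*$, and $\bX^*$ is polystable by (F2). The dimensions of each stable summand are an integer multiple of $(p_1/g,p_2/g)$, so each summand has multiplicity at most $g$. By Schur's lemma, the stabilizer of $\bX^*$ acts only on the multiplicity spaces. Hence some $p_1\times p_1$ matrix $\Phi^*$, with all eigenvalues of multiplicity at most $g$, commutes with $h_1$ for every $h$ in the stabilizer.

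The map $h\bX^*\mapsto h_1\Phi^*h_1^{-1}$ is then well defined and regular on the closed orbit. Extend it to a polynomial map on all tuples and apply the Reynolds operator of $G$. This gives a polynomial map $\Phi$ with
\[
\Phi(\bX^*)=\Phi^*,\qquad \Phi(h\bX)=h_1\Phi(\bX)h_1^{-1}.
\]
The characteristic polynomial of $\Phi$ is $G$-invariant and continuous, so it is the same at $\bar\bX$ and $\bX^*$. Draw small disjoint circles around the distinct eigenvalues. For $\bX$ near $\bar\bX$, the spectrum of $\Phi(\bX)$ stays inside the circles and away from them, with at most $g$ eigenvalues in each. Let the $P_a$ be the corresponding Riesz projections, padded with zero matrices.

Now $h_1P_ah_1^{-1}$ is a Riesz projection of $\Phi(h\bX)$. When $\|h\bX\|\le t$, that matrix is bounded and has the same spectrum as $\Phi(\bX)$. By Cramer's rule its resolvent is bounded on the circles, so the projections are bounded.
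\end{proof}

The lower bounds use two more lemmas, which hold for every $K$ and every pattern.

\begin{lemma}\label{lem:prior}
If $n\ge\nr$, there is $t$ with the following property. For every prior on $\{\Sigma\succeq0:F(\Sigma)>-\infty\}$, some randomized estimator based on $n$ samples has $\cE_\Sigma(\hat\Omega)\le t$ with joint probability at least $0.9$.
\end{lemma}

\begin{proof}
Take an estimator whose loss is at most $t-1$ with probability at least $0.95$ for all $\Sigma\succ0$. Apply it after adding independent $\cN(0,\delta I)$ noise to the data. We have
\[
\cE_\Sigma\le\cE_{\Sigma+\delta I}+F(\Sigma+\delta I)-F(\Sigma).
\]
As $\delta\downarrow0$, $F(\Sigma+\delta I)\downarrow F(\Sigma)$. For small $\delta$, the difference is at most one with prior probability at least $0.95$.
\end{proof}

\begin{lemma}\label{lem:det}
Let $\theta$ be uniform on the unit sphere of $\R^d$, and put $S=I-(1-\epsilon)\theta\theta^\top$ for $0<\epsilon<1$. Suppose that an observation with covariance $\Sigma_{\theta,\epsilon}$ is a fixed function of $z\sim\cN_d(0,S)$ and of independent noise with a fixed law. Suppose also that $|F(\Sigma_{\theta,\epsilon})-\gamma\log\epsilon|\le B(\theta)$, where $\gamma>0$ and $B$ is almost surely finite. Then $\nr\ge d$.
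\end{lemma}

\begin{proof}
Suppose that $\nr\le n<d$, and take $t$ from Lemma~\ref{lem:prior}. With $\tau=\tr(\Sigma\Omega)$, comparing $\Omega$ with $(p/\tau)\Omega$ gives $\cE_\Sigma(\Omega)\ge\tau-p-p\log(\tau/p)$. So $\cE_\Sigma(\Omega)\le t$ bounds $\tau$, and hence bounds $|F(\Sigma)+\log\det\Omega|$, in terms of $t$ and $p$ only. Let $\epsilon$ be uniform on $\{\epsilon_0,\epsilon_0^2\}$. For small $\epsilon_0$, the statistic $\log\det\hat\Omega$ then identifies $\epsilon$ with probability at least $0.8$.

However, given $\epsilon$, the law of $(z_1,\dots,z_n)$ is rotation invariant. So the Gram matrix is sufficient for $\epsilon$. It is distributed as $\Gamma+\epsilon yy^\top$, where $y\sim\cN_n(0,I)$ is independent of an $n\times n$ Wishart matrix $\Gamma$ with $d-1$ degrees of freedom. Since $n\le d-1$, $\Gamma$ has a density. By continuity of translation in $L^1$, the law of the Gram matrix converges in total variation as $\epsilon\to0$. The best probability of identifying $\epsilon$ therefore tends to $1/2$, a contradiction.
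\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:r}]
\textbf{Part 1: Upper bound.}
By equivariance, assume that $\Sigma\succ0$ is balanced and $\Omega^*=I$. Fix $\alpha>0$. Below, $C$ depends on $\alpha$, $n$, $p_1$ and $p_2$ only. Let $\bX$ consist of the first $\nb$ samples. With probability at least $1-2\alpha$, $\bX$ lies in the set $\mathcal C$ of Lemma~\ref{lem:compact} and $J_{\hS}(I)=\tr\hS\le p/\alpha$. We work on this event.

Let $J_{\hS}(\Omega)\le J_{\hS}(I)$, and write $\Omega=\lambda\,(h_1^\top h_1\otimes h_2^\top h_2)$ with real $h\in G$. Then
\[
\lambda\tau-p\log\lambda\le p/\alpha,\qquad\text{where }\ \tau=\frac1n\sum_{r=1}^n\|h_1X_rh_2^\top\|_F^2\ge\frac{c_0}n .
\]
Hence $1/C\le\lambda\le C$ and $\tau\le C$. In particular $\|h\bX\|\le C$. Lemma~\ref{lem:split} gives matrices $P_a$ and $Q_b$ that depend only on $\bX$ and serve all such $h$.

Fix $a$ and $b$. Each entry of $h_1P_aXQ_b^\top h_2^\top$ has the form $x^\top Xy$, where $x$ and $y$ lie in the ranges of $P_a^\top$ and $Q_b^\top$. Choose spanning sets of size $g$ for these ranges. The real and imaginary parts of the entry are then functionals $\operatorname{Re}(\tilde x^\top Y\tilde y)$ of one Gaussian matrix $Y\in\C^{g\times g}\cong\R^{2g^2}$ that does not depend on $h$. These functionals form a fixed semialgebraic cone of real dimension $4g-2$.

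Conditionally on $\bX$, apply Lemma~\ref{lem:cone} to the remaining samples, with a union bound over $(a,b)$. Let $X$ be a fresh observation. Outside a further event of probability $\alpha$, simultaneously for all the above $h$,
\begin{align*}
\E_X\|h_1Xh_2^\top\|_F^2
&\le p\sum_{a,b}\E_X\|h_1P_aXQ_b^\top h_2^\top\|_F^2\\
&\le C\sum_{a,b}\sum_{r>\nb}\big\|(h_1P_ah_1^{-1})(h_1X_rh_2^\top)(h_2Q_bh_2^{-1})^\top\big\|_F^2\ \le\ C\tau .
\end{align*}
Therefore $\cE_\Sigma(\Omega)=\lambda\,\E_X\|h_1Xh_2^\top\|_F^2-p\log\lambda-p\le C$. This proves that \eqref{eq:sup} is uniformly tight. It also places a nonempty sublevel set of $J_{\hS}$ inside a compact sublevel set of $J_\Sigma$. As $\alpha$ is arbitrary, the MLE exists almost surely.

\medskip\noindent\textbf{Part 2: The bound $\nr\ge\nu$.}
Apply Lemma~\ref{lem:det} to \eqref{eq:ex1}, using \eqref{eq:FS}.

\medskip\noindent\textbf{Part 3: The bound $\nr\ge g/8$.}
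Put $d=g-1$, and suppose that $n=\nr$ satisfies $8n\le d$. Let $(u,v)=(p_1/g,p_2/g)$. Let $W\in\R^{u\times v}$ have the single nonzero entry $W_{11}=1$. Let $N$ and $N'$ be $u\times v$ with independent centered Gaussian entries of variance $g$, except that $N_{11}$ has variance $g-1$ and $N'_{11}$ has variance $1$. For independent $z\sim\cN_d(0,S)$ and $w\sim\cN_d(0,S')$, let $\Sigma(S,S')$ be the covariance of
\[
X=\begin{pmatrix}I_d\otimes N&w\otimes W\\ z^\top\otimes W&N'\end{pmatrix}.
\]
Then $\Sigma(I,I)$ is balanced. The map \eqref{eq:psi} now has determinant one and sends $(z,w)$ to $(hz,h^{-\top}w)$. So $F(\Sigma(S,S^{-1}))=p$. Lemma~\ref{lem:bal}, applied in eigenbases of $S$ and $S'$, gives
\begin{equation}\label{eq:two}
F(\Sigma(S,S'))\ge p+\log\det S+\log\det S' .
\end{equation}

For $\Omega\in\cK$, write $J_{\Sigma(S,S')}(\Omega)=J_0+\tr(MS)+\tr(M'S')$, where $J_0$ and $M,M'\succ0$ depend only on $\Omega$. Taking $(S,S')=(M^{-1},M'^{-1})$ in \eqref{eq:two} shows that $J_0\ge p-2d-\log\det(MM')$. Hence
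\[
\cE_{\Sigma(S,S^{-1})}(\Omega)\ge\big[\tr(MS)-\log\det(MS)-d\big]+\big[\tr(M'S^{-1})-\log\det(M'S^{-1})-d\big].
\]
Both brackets are nonnegative. A loss of at most $t$ therefore forces
\begin{equation}\label{eq:sand}
C^{-1}S^{-1}\preceq M\preceq CS^{-1},\qquad C=C(t).
\end{equation}

Use the prior $S=\rho\Pi+\rho^{-1}(I-\Pi)$ and $S'=S^{-1}$, where $\Pi$ is a uniformly random orthogonal projection of rank $\lfloor d/2\rfloor$. By Lemma~\ref{lem:prior}, some estimator satisfies \eqref{eq:sand} with probability at least $0.9$, with $C$ independent of $\rho$. Let $\mathcal W$ be the orthogonal complement of the $2n$ sampled vectors $z_r$ and $w_r$. Let $\hat x$ minimize $x^\top Mx$ over unit vectors in $\mathcal W$.

Since $\lfloor d/2\rfloor>2n$, the space $\mathcal W$ contains a unit vector in the range of $\Pi$. So \eqref{eq:sand} implies $\hat x^\top M\hat x\le C/\rho$, and then $\|(I-\Pi)\hat x\|^2\le C^2/\rho^2$. Thus $\E\|(I-\Pi)\hat x\|^2\le0.1+C^2/\rho^2$.

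On the other hand, the posterior of $\Pi$ is invariant under the orthogonal maps that fix all $z_r$ and $w_r$. With $P_{\mathcal W}$ the projection onto $\mathcal W$, this gives
\[
\E\|(I-\Pi)\hat x\|^2=\E\,\frac{\tr\{(I-\Pi)P_{\mathcal W}\}}{\dim\mathcal W}\ge\frac{d/2-2n}d\ge\frac14 .
\]
For large $\rho$ this is a contradiction. Hence $8\nr\ge g$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:s}]
(a) Each column of $\bigotimes_kL_k$ is a Kronecker product of vectors with at most $m_k+1$ nonzero entries. Such products form a semialgebraic cone of dimension $1+\sum_km_k$. By Lemma~\ref{lem:cone}, with probability at least $1-\alpha$,
\[
\tr(\hS\Omega)\ge c\tr(\Sigma\Omega)\qquad\text{for all }\Omega\in\cK,
\]
where $c$ does not depend on $\Sigma$. Then $J_{\hS}(\Omega)\ge J_\Sigma(c\Omega)+p\log c$. Since $\alpha$ is arbitrary, this gives the bound on $\nb$. It also gives almost sure existence of a minimizer $\hat\Omega$ when $\Sigma\succ0$. Optimality under scaling gives $\tr(\hS\hat\Omega)=\tr(\Sigma\Omega^*)=p$. Using $J_{\hS}(\hat\Omega)\le J_{\hS}(\Omega^*)$,
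\[
\cE_\Sigma(\hat\Omega)\le\tr(\Sigma\hat\Omega)+\tr(\hS\Omega^*)-2p\le p/c+\tr(\hS\Omega^*).
\]
The last term has mean $p$, so the loss is uniformly tight.

(b) Let $q$ be the common dimension. Relabel the modes so that $m_K$ is largest. Let $\Delta$ be the diagonal tensor of order $K-1$ with equal diagonal entries and $\|\Delta\|^2=p/q$. As $K-1\ge2$, the matrix $\vect\Delta(\vect\Delta)^\top$ is balanced. Let $\Sigma_S$ be the covariance of $\Delta\otimes z$ with $z\sim\cN_q(0,S)$.

Normalize the first $K-1$ factors of $\Omega$ to have determinant one. By Lemma~\ref{lem:bal}, identity matrices are then optimal for them. Optimizing $L_K$ column by column gives, for all $S\succeq0$,
\begin{equation}\label{eq:dag}
F(\Sigma_S)=p+\frac pq\sum_{i=1}^q\log\operatorname{Var}_S\big(z_i\mid z_{s_i^K}\big).
\end{equation}
Here $\hS=\Sigma_{\hat S}$, where $\hat S$ is the sample covariance of $z$. Fix $i$ with $|s_i^K|=m_K$. If $n\le m_K$, its conditional variance under $\hat S$ is almost surely zero. So $\nb\ge m_K+1$.

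For $\nr$, take $S=I-(1-\epsilon)\theta\theta^\top$, with $\theta$ uniform on the unit sphere in the coordinates $\{i\}\cup s_i^K$. Let $\beta>0$ be the least $\theta_j^2$ over these coordinates. The $i$th variance in \eqref{eq:dag} is $\epsilon/\{\epsilon+(1-\epsilon)\theta_i^2\}\in[\epsilon,\epsilon/\beta]$. For $j\ne i$, the set $\{j\}\cup s_j^K$ misses one of these coordinates, so the $j$th variance lies in $[\beta,1]$. Lemma~\ref{lem:det} applies with $d=m_K+1$.

(c) By symmetry, assume that $d\le\nu(p_1,p_2)$, and use \eqref{eq:ex1} with this $d$. Group the $d$ copies of each row of $N$ together, and likewise the $d$ copies of each column. Use full conditioning sets within these groups and empty ones elsewhere. The resulting cone contains $I$ and is preserved by every $\Psi_h$. So Part~2 of the proof of Theorem~\ref{thm:b} and Lemma~\ref{lem:det} apply unchanged.
\end{proof}

\subsection{Proofs of Other Propositions}

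\begin{proof}[Proof of Proposition \ref{prop:lr}]
Let $n\ge\nb$, and assume by equivariance that $\Sigma$ is balanced and $\Omega^*=I$. Then $J_{\hS}(I)$ has mean $p$. By Lemma~\ref{lem:compact}, $F(\hS)\ge p+p\log\{c_0/(np)\}$ with probability at least $1-\alpha$. This proves tightness.

Let $n<\nb$. By (F1) and (F2), some $\Sigma\succeq0$ has $F(\Sigma)>-\infty$ and $F(\hS)=-\infty$ almost surely. Add $\sqrt\delta$ times fixed standard Gaussian noise to the data, so that the covariance is $\Sigma+\delta I$. The function $F$ is an infimum of continuous functions, so the new sample has $F(\hS_\delta)\to-\infty$ as $\delta\to0$. Meanwhile
\[
J_{\hS_\delta}(\Omega^*_\delta)\ge-\log\det\Omega_\delta^*=F(\Sigma+\delta I)-p\ge F(\Sigma)-p .
\]
The statistic therefore tends to infinity.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:nu}]
The choice $d=v=\lfloor\sqrt b\rfloor$ and $u=\lceil va/b\rceil-1$ satisfies \eqref{eq:nu}, and \eqref{eq:nu} forces $d\le b$. If $a=b$, then \eqref{eq:nu} forces $d\le v\le b/d$. If $a=b+1$, take $u=v=1$ and $d=b$.

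Now let $p_2=q$ and $\mu=p_1/q$. If $\nu\ge d$, then $\mu$ is within $2/d$ of a fraction in $[0,2]$ with denominator at most $q/d$. This is immediate for $\nu(p_1,q)$. For $\nu(q,p_1)$, use $v/u$ and note that $1/2\le u/v<q/p_1$. There are $O(q^2/d^2)$ such fractions, and each accounts for probability $O(1/d)$. This gives the first bound.

Put $Q=\lfloor q/d\rfloor$. Let $u/v<\mu\le u'/v'$ be consecutive Farey fractions of order $Q$. Since $v+v'>Q$, their gap is $1/(vv')\le2/(Qw)$, where $w=\min\{v,v'\}$. If $\nu<d$, this gap exceeds $1/d$, so $w<2d/Q$. At most $2w$ gaps share a given $w$, so these long gaps have total length at most $8d/Q^2$. Each is longer than $1/q$, so its probability is at most twice its length. Thus $\Prob(\nu<d)\le64d^3/q^2$.

Finally, $g\ge d$ means that $\mu$ is one of at most $(q/d)^2$ fractions in $(0,1]$ with denominator at most $q/d$.
\end{proof}

\end{document}
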